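# Reinforcement Learning without Resets: Characterizing Asymptotic Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees in *reinforcement learning* (RL) usually assume that mistakes can be undone, through a reset or through the dynamics. Without this assumption, whether an agent can achieve sublinear regret depends on what it knows in advance. We give a necessary and sufficient condition for an arbitrary class of MDPs on given finite state and action sets. Our approach builds on *staged PAC learning*, in which an unknown parameter is guessed with increasing accuracy. We show that this method is complete: every learnable class can be learned this way, with regret arbitrarily close to logarithmic. For classes defined by polynomial inequalities, learnability is decidable and its failure is witnessed by boundedly many MDPs. In contrast, it is undecidable whether regret $T/4+o(T)$ is achievable over $T$ steps.

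## 1 Introduction

RL studies how to act in an unknown Markov Decision Process (MDP). Its standard guarantees rely on a simulator that can be reset, or on an MDP in which the agent can return to where it was (Jaksch et al., 2010). In both cases, exploration has a temporary cost.

Many tasks contain irreversible actions. An agent with one life and no prior knowledge cannot handle them, since its first action may be fatal. Prior knowledge changes this. A harmless experiment may reveal which irreversible action is right, and that action may give access to further experiments. Learnability is therefore a property of the *class* of MDPs that the agent considers possible.

Hutter (2002) calls policies *self-optimizing* for a class if their regret is sublinear in every member. Sufficient conditions for their existence are known, and related qualitative problems have been solved for finite classes. To our knowledge, no necessary and sufficient condition was known for infinite classes, even on a fixed finite state space. This leaves two questions: *Which classes of MDPs can be learned without resets? Can this be decided from a description of the class?*

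We answer both.

- **Characterization.** A class is learnable exactly when it is an increasing union of subclasses that satisfy a combinatorial safety condition at some positive accuracy (Theorem 3.3). The class is arbitrary.
- **Rate.** Whenever sublinear regret is achievable, so is regret $\omega(T)\ln T$, for every $\omega(T)\to\infty$. The factor $\omega(T)$ cannot be removed (Proposition 3.4).
- **Decidability.** For semialgebraic classes, which include parametric MDPs with polynomial constraints, learnability is decidable (Theorem 5.1). The corresponding question for a positive regret rate is undecidable (Theorem 5.4).

We also characterize the classes that can be learned without knowing the horizon (Theorem 5.3).

Our starting point is the method of Palasamudram et al. (2026) for reachability with a resettable simulator. They guess the minimum transition probability in stages and run a PAC procedure for each guess. The guess is eventually valid, and since there are finitely many memoryless deterministic policies, the output is eventually exactly optimal. We use this passage from approximate estimates to exact decisions to justify irreversible actions. The main work lies in the converse, which extracts a valid sequence of guesses from any learner.

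**Related work.** Adaptive control treats parametric classes under recurrence assumptions (Mandl, 1974; Graves & Lai, 1997). Regret bounds are known for communicating and weakly communicating MDPs (Jaksch et al., 2010; Fruit et al., 2018). Ryabko & Hutter (2008) give sufficient conditions for countable classes of general environments. Irreversibility has been studied for bandits whose arms must be used in order (Hu & Wei, 1989) and for agents with an advisor (Kosoy, 2019).

The closest results concern *multiple-environment MDPs*, which are finite classes (Raskin & Sankur, 2014). Van der Vegt et al. (2023) solve almost-sure reachability, and Chatterjee et al. (2025) solve the value-1 problem for parity objectives. We borrow from this work the distinction between seeing a transition and learning a distribution by repetition. Those algorithms recurse on finite sets of environments, whereas our recursion has depth bounded by the size of the MDP. For reachability, Corollary 5.2 extends value-1 decidability to a continuum of environments. We do not treat general parity objectives.

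Declaring a state-action pair known after enough samples comes from Kearns & Singh (2002), and the term *shield* from Alshiekh et al. (2018). Countable unions of uniformly testable classes appear in hypothesis testing and prediction (Cover, 1973; Dembo & Peres, 1994; Wu & Santhanam, 2021), where collecting data carries no risk.

## 2 Preliminaries

**Markov Decision Process (MDP).** Fix finite sets $S$ and $A$ of states and actions, an initial state $s_0$, and a known reward $r:S\times A\to[0,1]$. Let $n=|S|$ and $d=|S||A|$.

A *kernel* $\theta$ assigns a distribution $\theta_j$ on $S$ to each *pair* $j=(s,a)$. We write $\theta(\tau)$ for the probability of a *transition* $\tau=(s,a,s')$. A *class* is a nonempty set of kernels. Norms are maximum norms. Reachability is the special case in which the targets are absorbing and carry reward 1, with reward 0 elsewhere.

**Policies and regret.** Policies may be randomized and history-dependent. Let $F$ be the finite set of memoryless deterministic policies. Let $V_T^\pi(\theta,s)$ be the expected reward of $\pi$ over $T$ steps from $s$, and let $V_T^*(\theta,s)$ be its maximum. The *regret* is
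$$\mathrm{Reg}_T(\theta,s,\pi)=V_T^*(\theta,s)-V_T^\pi(\theta,s).$$
We omit $s$ when $s=s_0$.

By dynamic programming, regret is an expected sum of nonnegative one-step gaps. Hence, if a stopping time $\nu$ is determined by the history up to and including the action $a_\nu$, then
$$\mathrm{Reg}_T(\theta,s,\pi)\ge \mathbb E\big[\mathbf 1_{\nu<T}\,\mathrm{Reg}_{T-\nu}(\theta,s_\nu,\pi')\big],\tag{1}$$
where $\pi'$ is the continuation of $\pi$ that begins with $a_\nu$.

**Gain.** Let $g^f_\theta(s)$ be the long-run average reward of $f\in F$, and let $g_\theta(s)=\max_f g_\theta^f(s)$. We call $f$ *optimal from* $s$ if it attains this maximum. We use the following standard facts (Puterman, 1994, Chapters 8–9; Schweitzer, 1968).

- **(F1)** $g_\theta(s)\ge\sum_{s'}\theta(s,a,s')g_\theta(s')$. The pair $(s,a)$ is *conserving* in $\theta$ if equality holds.
- **(F2)** For fixed $\theta$, both $V_T^*-Tg_\theta$ and $V_T^f-Tg_\theta^f$ are bounded in $T$.
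- **(F3)** A strongly connected MDP has a constant optimal gain $\gamma$, attained from all states by one $f\in F$. Some vector $h$ satisfies $r(s,a)+\theta_{(s,a)}\cdot h\le\gamma+h(s)$ for all its pairs.
- **(F4)** Let $P_f$ and $r_f$ be the transition matrix and reward vector of $f$. Then $g_\theta^f$ is the unique $g$ such that $P_fg=g$ and $g+h=r_f+P_fh$ for some $h$. It is continuous in $\theta$ among kernels with a fixed support.

By (F1), $g_\theta$ is constant on any set that is closed and strongly connected under some collection of pairs.

**Reinforcement Learning.** The agent knows a class $\Theta$ containing the true kernel. It follows a single trajectory.

**Definition 2.1 (Learnability).** A class $\Theta$ is *learnable* if there are policies $\pi_1,\pi_2,\dots$ such that $\mathrm{Reg}_T(\theta,\pi_T)=o(T)$ for every $\theta\in\Theta$. It is *anytime learnable* if one policy serves for all $T$.

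**Example 2.2 (Two doors).** In a hall, the agent may toss a coin of unknown bias $x\in[1/4,3/4]$ as often as it likes. The outcome is recorded in the state. It may also open the left or the right door. One door leads to the target and the other to an absorbing trap. In the class $\Theta_D$, the left door leads to the target exactly when $x\in D$.

## 3 Asymptotic Optimality without Resets

### 3.1 Overview and Intuition

An agent gains information in two ways. Seeing a transition excludes the kernels in which it is impossible. Repeating a pair estimates its distribution. A *shield* lists the pairs that may be played with the information gathered so far.

The accuracy needed to act safely is unknown. In $\Theta_{\{1/2\}}$, for instance, no accuracy suffices for all $x$. Stage $k$ therefore guesses a subclass $X_k$, a lower bound $p_k$ on nonzero probabilities, and an accuracy $\rho_k$. The argument has three steps.

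1. **Theorem 3.1 (PAC Guarantee).** Under a valid guess, shielded exploration ends in an exactly optimal policy with high probability.
2. **Theorem 3.2 (Asymptotic Optimality).** If the subclasses increase to $\Theta$, the guess is eventually valid for every kernel. Advancing the stage slowly gives nearly logarithmic regret.
3. **Theorem 3.3 (Completeness).** Every learnable class has such a sequence of guesses. This follows from the lower bound of Section 4.

### 3.2 Core Algorithmic Concepts

Fix a class $X$ and an accuracy $\rho\ge0$.

**Knowledge.** A *knowledge state* $\kappa=(J,t,E)$ consists of a set $J$ of known pairs, a distribution $t_j$ for each $j\in J$, and a set $E$ of transitions. Let $X_\kappa$ consist of the $\theta\in X$ such that

- $\|\theta_j-t_j\|\le\rho$ and $\operatorname{supp}\theta_j=\operatorname{supp}t_j$ for every $j\in J$, and
- $\theta(\tau)>0$ for every $\tau\in E$.

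We call $\kappa$ *consistent* if $X_\kappa\ne\emptyset$. The initial knowledge state $\kappa_0$ has $J=E=\emptyset$. The *rank* of $\kappa$ is $|J|+|E|$, which is at most $R:=d(n+1)$.

A transition $\tau=(s,a,s')$ is *possible at* $\kappa$ if $\theta(\tau)>0$ for some $\theta\in X_\kappa$. We set $\kappa+\tau=\kappa$ if $(s,a)\in J$, and $\kappa+\tau=(J,t,E\cup\{\tau\})$ otherwise. A *refinement* of $\kappa$ is a consistent knowledge state obtained by adding one new pair to $J$, together with a distribution for it.

**Terminal components.** For a set $Z$ of pairs, let $\operatorname{dom}Z$ be the set of states that have a pair in $Z$. A nonempty set $B\subseteq\operatorname{dom}Z$ is a *terminal component* of $Z$ at $\kappa$ if

- every pair of $Z$ at a state of $B$ belongs to $J$, and
- $B$ is closed and strongly connected under these pairs and their distributions $t_j$.

In a terminal component, the pairs of $Z$ offer nothing more to learn.

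**Shields.** A *shield* assigns a set $Z(\kappa)$ of pairs to each consistent $\kappa$, subject to four conditions.

- **(S1)** Every pair in $Z(\kappa)$ is conserving in every $\theta\in X_\kappa$.
- **(S2)** If $(s,a)\in Z(\kappa)$ and $\tau=(s,a,s')$ is possible at $\kappa$, then $s'\in\operatorname{dom}Z(\kappa+\tau)$.
- **(S3)** If $\kappa'$ is a refinement of $\kappa$, then $\operatorname{dom}Z(\kappa)\subseteq\operatorname{dom}Z(\kappa')$.
- **(S4)** For each terminal component $B$ of $Z(\kappa)$, some $f\in F$ uses only pairs of $Z(\kappa)$ on $B$ and is optimal from every state of $B$ in every $\theta\in X_\kappa$.

The class $X$ is *$\rho$-safe* if it has a shield with $s_0\in\operatorname{dom}Z(\kappa_0)$.

A *safe exhaustion* of $\Theta$ is a sequence of classes $X_1\subseteq X_2\subseteq\cdots$ with union $\Theta$, where each $X_k$ is $\rho_k$-safe for some $\rho_k>0$ and has all nonzero transition probabilities at least some $p_k>0$.

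### 3.3 Main algorithm

Fix a safe exhaustion, with shields $Z_k$.

> **Algorithm 1** (stage $k$, confidence error $\delta$)
>
> 1. Set $N=\lceil \ln(2dn/\delta)/(2\min(\rho_k,p_k/2)^2)\rceil$ and $\kappa=\kappa_0$.
> 2. While the current state $s$ is in no terminal component of $Z_k(\kappa)$:
>    - Play a uniformly random $a$ with $(s,a)\in Z_k(\kappa)$. Observe the transition $\tau$ and set $\kappa\leftarrow\kappa+\tau$.
>    - If this was the $N$-th use of $(s,a)$, add it to $J$ with its empirical distribution.
>    - If $\kappa$ is inconsistent or the new state is outside $\operatorname{dom}Z_k(\kappa)$, abort and commit to an arbitrary $f\in F$.
> 3. Commit to the policy $f$ given by (S4), and follow it forever.

**Theorem 3.1.** *Let $\theta\in X_k$ and $M=(dN+1)\,n\,(|A|/p_k)^n$. There is a stopping time $\sigma$ with $\mathbb E\sigma\le M$ before which only conserving pairs are played. With probability at least $1-\delta$, the algorithm commits at time $\sigma$ to a policy that is optimal from $s_\sigma$. Its regret is at most $M+\delta T+b(\theta)$, where $b(\theta)$ depends only on $\theta$.*

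*Proof.* Draw in advance an independent sequence of outcomes for every pair. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, the empirical distribution of the first $N$ outcomes of each pair $j$ is within $\min(\rho_k,p_k/2)$ of $\theta_j$. It then has the same support as $\theta_j$. On this event, $\theta\in (X_k)_\kappa$ throughout.

Let $\sigma$ be the first time at which the algorithm commits or $\theta\notin(X_k)_\kappa$. While $\theta\in(X_k)_\kappa$, conditions (S2) and (S3) prevent an abort. Condition (S1) makes every played pair conserving, and (S4) makes a commitment optimal.

Call a step *new* if it plays a pair outside $J$. There are at most $dN$ new steps, and $\kappa$ changes only at these steps.

From a state of $\operatorname{dom}Z_k(\kappa)$, follow the pairs of $Z_k(\kappa)\cap J$. By (S2), they stay in the domain. If they cannot reach a state with a pair in $Z_k(\kappa)\setminus J$, then any bottom strongly connected component that they reach is terminal. So, at any time before $\sigma$, a new step or a commitment occurs within $n$ steps with probability at least $(p_k/|A|)^n$. This gives $\mathbb E\sigma\le M$.

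The gain of the current state is a bounded martingale up to time $\sigma$, so $\mathbb E\,g_\theta(s_\sigma)=g_\theta(s_0)$. Rewards are nonnegative. By (F2), the expected reward is therefore at least $Tg_\theta(s_0)-\delta T-M$, up to a constant depending only on $\theta$. Applying (F2) to $V_T^*$ gives the regret bound. ∎

Next we let the stage grow with the horizon.

**Theorem 3.2.** *Suppose that $\Theta$ has a safe exhaustion, and let $\omega(T)\to\infty$. There are policies $\pi_T$ such that every $\theta\in\Theta$ satisfies $\mathrm{Reg}_T(\theta,\pi_T)\le\omega(T)\ln T$ for all sufficiently large $T$.*

*Proof.* Take $\delta=T^{-2}$. At stage $k$ we have $M\le C_k\ln T$ for all $T\ge2$, with $C_k$ independent of $T$. Let $k(T)$ be the largest $k\le T$ with $C_k\le\omega(T)/2$, or 1 if there is none. Let $\pi_T$ run stage $k(T)$.

Since $k(T)\to\infty$, each $\theta$ lies in $X_{k(T)}$ for all large $T$. Its regret is then at most $\frac12\omega(T)\ln T+1+b(\theta)$. ∎

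The errors $T^{-2}$ are summable. If each $\pi_T$ is run indefinitely on its own trajectory, the Borel–Cantelli Lemma shows that almost surely all but finitely many runs play only conserving pairs and commit to an optimal policy.

The final piece is the converse.

**Theorem 3.3.** *For an arbitrary class $\Theta$, the following are equivalent.*

1. *$\Theta$ is learnable.*
2. *$\Theta$ has a safe exhaustion.*
3. *For every $\omega(T)\to\infty$, some policies $\pi_T$ have regret at most $\omega(T)\ln T$ for each $\theta\in\Theta$ and all sufficiently large $T$.*

*Proof Sketch.* Theorem 3.2 gives (2)⇒(3), and (3)⇒(1) is immediate.

For (1)⇒(2), let $X_k$ contain the kernels whose positive gaps are at least $2^{-k}$ and on which the learner has small regret from horizon $k$ onward. Suppose that $X_k$ is unsafe at every positive accuracy. Theorem 4.1 then gives obstructions of bounded size. These have a limit, on which the learner must have both small and large regret. The full proof is in Appendix B. ∎

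**Proposition 3.4.** *In Example 2.2:*

1. *$\Theta_{\{1/2\}}$ is learnable, but no sequence of policies has regret $O(\ln T)$ on each of its members.*
2. *$\Theta_{\mathbb Q}$ is not learnable, although all its finite subclasses are.*

The proof is also in Appendix B.

## 4 Bound on the Regret of Unsafe Classes

Theorem 3.3 needs a lower bound in which the weight of each kernel depends only on that kernel. A constant that depended on the whole obstruction would not let us define the increasing classes $X_k$.

**Type and margin.** Consider the finitely many nonnegative numbers
$$\theta(\tau),\qquad g_\theta(s)-g_\theta^f(s),\qquad g_\theta(s)-\sum_{s'}\theta(s,a,s')g_\theta(s').$$
The *type* of $\theta$ records which of them vanish. It determines the support, the optimal policies in $F$ from each state, and the conserving pairs. The *margin* $m(\theta)$ is the minimum of $1/2$ and the positive numbers in this list.

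**Pruning.** Given $X$ and $\rho$, define $Z^*(\kappa)$ in order of decreasing rank. Start with all pairs. Repeatedly remove the first pair, in a fixed order, that violates one of (S1)–(S4). In these tests, use the current set for $Z(\kappa)$ and use $Z^*$ at higher ranks.

A pair violates (S3) if its state is missing from the domain of some refinement. It violates (S4) if its state lies in a terminal component that has no suitable $f$. When no violation remains, the resulting map $Z^*$ is a shield.

**Alignment.** An *alignment* of a finite set $Y$ of kernels is a type-preserving map $\theta\mapsto\bar\theta$ from $Y$ to kernels such that, for all $\theta,\eta\in Y$ and all pairs $j$,
$$\|\theta_j-\eta_j\|\le2\rho\quad\Longrightarrow\quad\bar\theta_j=\bar\eta_j.$$
When $\rho=0$, the identity is an alignment.

Set $L=d(R+1)+1$ and $H=|A|^n d^{R+1}$. These depend only on $|S|$ and $|A|$.

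**Theorem 4.1.** *If $s_0\notin\operatorname{dom}Z^*(\kappa_0)$, there is a set $Y\subseteq X$ of at most $H$ kernels with the following property. For every alignment of $Y$ there is a constant $C$ such that, for all $T$ and $\pi$,*
$$\sum_{\theta\in Y}m(\bar\theta)^{-L}\,\mathrm{Reg}_T(\bar\theta,\pi)\ \ge\ T-C.$$

*Proof Sketch.* We attach witnesses to each removed pair and show that playing it costs linear weighted regret.

The main case is a terminal component. The aligned witnesses are indistinguishable inside it, so the agent leaves at the same random time in all of them. Time spent before leaving is charged to a witness for which the component is suboptimal. The remaining time is charged to the witnesses of the pair used to leave. The full proof is in Appendix A. ∎

## 5 Deciding Learnability

A class is *semialgebraic* if it is defined by a Boolean combination of polynomial inequalities. It need not be closed, and its members may have different supports. For decision problems, rewards and coefficients are rational. The proofs for this section are in Appendices C–E.

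**Theorem 5.1.** *For a semialgebraic class $\Theta$, the following are equivalent, and they are decidable.*

1. *$\Theta$ is learnable.*
2. *Every subclass of at most $H$ kernels is learnable.*
3. *Pruning $\Theta$ with $\rho=0$ leaves $s_0\in\operatorname{dom}Z^*(\kappa_0)$.*

Thus either the whole class admits nearly logarithmic regret, or at most $H$ of its members already force linear regret.

**Corollary 5.2.** *Let $\Theta$ be compact and semialgebraic, and let its members have a common support. Then $\Theta$ is learnable if and only if, for every $\varepsilon>0$, one policy $\pi$ satisfies*
$$\liminf_T V_T^\pi(\theta,s_0)/T\ge g_\theta(s_0)-\varepsilon\quad\text{for all }\theta\in\Theta.$$
*In particular, this property is decidable.*

**Unknown horizon.** An anytime learner cannot accept any positive probability of an irreversible mistake. Its shield can therefore use only the transitions it has seen. For a set $E$ of transitions, let $\Theta_E$ contain the members of $\Theta$ in which all of them have positive probability.

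**Theorem 5.3.** *An arbitrary class $\Theta$ is anytime learnable if and only if there are sets $Z(E)$ of pairs, with $s_0\in\operatorname{dom}Z(\emptyset)$, such that the following hold for all $E$ and all $\theta\in\Theta_E$.*

- **(A1)** *Every pair of $Z(E)$ is conserving in $\theta$.*
- **(A2)** *If $(s,a)\in Z(E)$ and $\tau=(s,a,s')$ has $\theta(\tau)>0$, then $s'\in\operatorname{dom}Z(E\cup\{\tau\})$.*
- **(A3)** *Suppose that $B\subseteq\operatorname{dom}Z(E)$ is closed and strongly connected in $\theta$ under the pairs of $Z(E)$ at $B$, and that all their positive-probability transitions lie in $E$. Then some $f\in F$ uses only $Z(E)$ on $B$ and is optimal in $\theta$ from every state of $B$.*

*This condition depends only on the types occurring in $\Theta$, so it is decidable for semialgebraic classes.*

**Positive regret rates.** Decidability does not extend to arbitrary regret thresholds.

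**Theorem 5.4.** *It is undecidable whether there are policies $\pi_T$ with $\limsup_T\mathrm{Reg}_T(\theta,\pi_T)/T\le1/4$ for all $\theta\in\Theta$. This holds even for reachability, with $\Theta$ a finite union of rational polytopes.*

## 6 Concluding Remarks and Future Work

We have characterized the classes of MDPs on given finite state and action sets that can be learned without resets. Guessing an accuracy in stages, with a PAC procedure at each stage, succeeds on every such class and attains nearly logarithmic regret.

Our regret bounds hold beyond a horizon that depends on the kernel. For an arbitrary class, the exhaustion need not be computable. The complexity of the semialgebraic decision problem remains open, as does a characterization of sublinear minimax regret when transition probabilities may approach zero.

## References

- Alshiekh, M., Bloem, R., Ehlers, R., Könighofer, B., Niekum, S., and Topcu, U. Safe reinforcement learning via shielding. *AAAI*, 2018.
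- Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.
- Chatterjee, K., Doyen, L., Raskin, J.-F., and Sankur, O. The value problem for multiple-environment MDPs with parity objective. *ICALP*, 2025.
- Cover, T. M. On determining the irrationality of the mean of a random variable. *Annals of Statistics*, 1973.
- Dembo, A. and Peres, Y. A topological criterion for hypothesis testing. *Annals of Statistics*, 1994.
- Fruit, R., Pirotta, M., and Lazaric, A. Near optimal exploration-exploitation in non-communicating Markov decision processes. *NeurIPS*, 2018.
- Graves, T. L. and Lai, T. L. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 1997.
- Hu, I. and Wei, C. Z. Irreversible adaptive allocation rules. *Annals of Statistics*, 1989.
- Hutter, M. Self-optimizing and Pareto-optimal policies in general environments based on Bayes-mixtures. *COLT*, 2002.
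- Jaksch, T., Ortner, R., and Auer, P. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
- Kearns, M. and Singh, S. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
- Koiran, P., Cosnard, M., and Garzon, M. Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, 1994.
- Kosoy, V. Delegative reinforcement learning: learning to avoid traps with a little help. *SafeML Workshop at ICLR*, 2019.
- Mandl, P. Estimation and control in Markov chains. *Advances in Applied Probability*, 1974.
- Minsky, M. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
- Palasamudram, A., Svoboda, J., Bansal, S., and Chatterjee, K. Reinforcement learning for reachability: Guaranteeing asymptotic optimality. *ICML*, 2026. arXiv:2605.24740.
- Puterman, M. L. *Markov Decision Processes*. Wiley, 1994.
- Raskin, J.-F. and Sankur, O. Multiple-environment Markov decision processes. *FSTTCS*, 2014.
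- Ryabko, D. and Hutter, M. On the possibility of learning in reactive environments with arbitrary dependence. *Theoretical Computer Science*, 2008.
- Schweitzer, P. J. Perturbation theory and finite Markov chains. *Journal of Applied Probability*, 1968.
- van der Vegt, M., Jansen, N., and Junges, S. Robust almost-sure reachability in multi-environment MDPs. *TACAS*, 2023.
- Wu, C. and Santhanam, N. Prediction with finitely many errors almost surely. *AISTATS*, 2021.

## A Proof of Theorem 4.1

**Witnesses.** We construct finite sets $Y(\kappa)\subseteq X_\kappa$ in order of decreasing rank. For each pair removed at $\kappa$, fix one violated condition and add the following kernels to $Y(\kappa)$.

- For (S1), add a kernel of $X_\kappa$ in which the pair is not conserving.
- For (S2), violated by $\tau$, add $Y(\kappa+\tau)$ if $\kappa+\tau\neq\kappa$. Otherwise add nothing.
- For (S3), violated by a refinement $\kappa'$, add $Y(\kappa')$.
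- For (S4), violated by $B$, consider each $f\in F$ that uses only the current pairs on $B$. Add a kernel $\theta^f\in X_\kappa$ in which $f$ is suboptimal from some state of $B$.

There are at most $d$ removals at each knowledge state. Each adds either a set of higher rank or at most $|A|^n$ kernels. Hence $Y:=Y(\kappa_0)$ has at most $H$ elements.

Fix an alignment of $Y$. From now on, consider only the finitely many $\kappa$ used in building $Y$. For each of them, the aligned members of $Y(\kappa)$ agree exactly on $J$. They have support $\operatorname{supp}t_j$ at each $j\in J$, and they give positive probability to every transition in $E$.

**Hard pairs.** Call $(s,a)$ *$\ell$-hard at $\kappa$* if
$$\sum_{\theta\in Y(\kappa)}m(\bar\theta)^{-\ell}\,\mathrm{Reg}_T(\bar\theta,s,\pi)\ge T-O(1)\tag{2}$$
for all policies $\pi$ that begin with $a$. Throughout this proof, $O(1)$ is uniform in $T$ and $\pi$.

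Regret is nonnegative, so (2) survives increasing $\ell$ or enlarging the witness set. If all pairs at $s$ are $\ell$-hard, then averaging over the first action gives (2) for every policy.

Consider a removal of $(s,a)$ at $\kappa$. Suppose, for some $\ell\ge1$, that all pairs removed earlier at $\kappa$, or at higher ranks, are $\ell$-hard at their knowledge states. We show that $(s,a)$ is $(\ell+1)$-hard at $\kappa$.

*Case (S1).* The alignment preserves types, so the pair is not conserving in the aligned witness $\bar\theta$. It lowers the expected gain by at least $m(\bar\theta)$. By (F2), the regret in $\bar\theta$ is at least $m(\bar\theta)T-O(1)$.

*Case (S2).* Let $\tau=(s,a,s')$ be the violating transition. All pairs at $s'$ have been removed at $\kappa+\tau$, so (2) holds there for every policy.

Every aligned member $\bar\theta$ of $Y(\kappa+\tau)$ gives $\tau$ positive probability. Indeed, either $\tau$ is recorded in $\kappa+\tau$, or $(s,a)\in J$ and $s'\in\operatorname{supp}t_{(s,a)}$. Let $\pi'$ be the continuation of $\pi$ after $\tau$. By (1),
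$$\mathrm{Reg}_T(\bar\theta,s,\pi)\ge m(\bar\theta)\,\mathrm{Reg}_{T-1}(\bar\theta,s',\pi').$$
Multiply by $m(\bar\theta)^{-\ell-1}$ and sum over $Y(\kappa+\tau)\subseteq Y(\kappa)$.

*Case (S3).* The pair was removed at $\kappa'$, and $Y(\kappa')\subseteq Y(\kappa)$.

*Case (S4).* Let $Z$ be the current set of pairs and let $B\ni s$ be the violating component. Let $\nu$ be the first time at which $\pi$ plays a pair outside $Z$. Up to that time the state lies in $B$, and all earlier pairs lie in $J$. The history up to and including $a_\nu$ therefore has the same law in every aligned member of $Y(\kappa)$.

The pair played at time $\nu$ is $\ell$-hard. By (1),
$$\sum_{\theta\in Y(\kappa)}m(\bar\theta)^{-\ell}\,\mathrm{Reg}_T(\bar\theta,s,\pi)\ge\mathbb E(T-\nu)^+-O(1).\tag{3}$$

The pairs of $Z$ at $B$ form one strongly connected MDP, common to all these aligned kernels. Take its $\gamma$, $f$ and $h$ from (F3), extending $f$ arbitrarily outside $B$. Let $\eta$ be the aligned image of $\theta^f$.

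The gain $g_\eta$ has a constant value $g$ on $B$. The policy $f$ has gain $\gamma$ on $B$ and is suboptimal from some state of $B$ in $\eta$. Hence $g-\gamma\ge m(\eta)$.

Telescoping the inequality in (F3) bounds the expected reward before time $\min(\nu,T)$ by $\gamma\,\mathbb E\min(\nu,T)+O(1)$. By (F2), the remaining expected reward in $\eta$ is at most $g\,\mathbb E(T-\nu)^++O(1)$. Therefore
$$m(\eta)^{-1}\,\mathrm{Reg}_T(\eta,s,\pi)\ge\mathbb E\min(\nu,T)-O(1).\tag{4}$$
Add (3) and (4). Since $m(\eta)\le1/2$ and $\ell\ge1$, we have $m(\eta)^{-\ell}+m(\eta)^{-1}\le m(\eta)^{-\ell-1}$. This proves the claim.

**Conclusion.** Start the induction with $\ell=1$. There are $R+1$ ranks and at most $d$ removals at each knowledge state, so every removed pair is $L$-hard. All pairs at $s_0$ are removed at $\kappa_0$, which proves the theorem. ∎

## B Proofs of Theorem 3.3 and Proposition 3.4

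### B.1 Theorem 3.3

It remains to prove (1)⇒(2). Let $(\pi_T)$ have sublinear regret on $\Theta$, and define
$$X_k=\Big\{\theta\in\Theta:\ m(\theta)\ge2^{-k},\ \ \mathrm{Reg}_T(\theta,\pi_T)\le\frac{m(\theta)^L}{2H}\,T\ \text{ for all }T\ge k\Big\}.$$
These sets increase to $\Theta$, and we discard any empty ones. We may take $p_k=2^{-k}$.

Suppose that $X_k$ is not $\rho$-safe for any $\rho>0$. Apply Theorem 4.1 with $\rho=1/i$ to obtain sets $Y_i\subseteq X_k$ of size at most $H$. Pass to a subsequence along which $Y_i=\{\theta^{i,1},\dots,\theta^{i,q}\}$ has constant size, and each $\theta^{i,u}$ has constant type and converges to a kernel $\bar\theta^u$.

Nonzero probabilities are at least $2^{-k}$, so the limit has the same support. By (F4), all the numbers that define the type converge. Those that are zero stay zero, and the others stay at least $2^{-k}$. Thus $\bar\theta^u$ has the same type as $\theta^{i,u}$, and $m(\theta^{i,u})\to m(\bar\theta^u)$.

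For fixed $T$ and $\pi_T$, regret is continuous in the kernel. Hence, for every $T\ge k$,
$$\sum_{u=1}^q m(\bar\theta^u)^{-L}\,\mathrm{Reg}_T(\bar\theta^u,\pi_T)\le T/2.\tag{5}$$

If $\bar\theta^u_j\neq\bar\theta^v_j$, then $\|\theta^{i,u}_j-\theta^{i,v}_j\|>2/i$ for all large $i$. So, for large $i$, the map $\theta^{i,u}\mapsto\bar\theta^u$ is an alignment of $Y_i$. Theorem 4.1 bounds the left side of (5) below by $T-C$. This is a contradiction for large $T$. ∎

### B.2 Proposition 3.4

**Part 1.** To learn $\Theta_{\{1/2\}}$, toss the coin $\lceil\sqrt T\rceil$ times. Open the left door if the frequency is within $T^{-1/8}$ of $1/2$, and the right door otherwise. For each fixed $x$, the error probability tends to zero.

Now suppose that some policies have regret $O(\ln T)$ at $x=1/2$. Their expected number of tosses there is at most $C\ln T$ for some $C$. The event $G$ that the left door is opened within the horizon has $\Pr_{1/2}(G)\to1$.

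Compare the laws of the history up to the choice of a door, under biases $1/2$ and $x$. The chain rule and data processing for relative entropy give
$$\Pr\nolimits_{1/2}(G)\,\ln\frac1{\Pr_x(G)}\le C\,\mathrm{kl}(1/2,x)\ln T+\ln2,$$
where $\mathrm{kl}$ is the binary relative entropy. Choose $x\ne1/2$ with $C\,\mathrm{kl}(1/2,x)<1/3$. Then $\Pr_x(G)\ge T^{-1/2}$ for large $T$, so the regret at $x$ is $\Omega(\sqrt T)$.

**Part 2.** A finite subclass is learned by tossing $\lceil\sqrt T\rceil$ times and selecting the nearest bias.

For any $\pi_T$, the probability of opening the left door within the horizon is a polynomial in $x$. Learning $\Theta_{\mathbb Q}$ would make these polynomials converge pointwise to the indicator of the rationals on $[1/4,3/4]$. By Baire's theorem, a pointwise limit of continuous functions on an interval has a point of continuity. This indicator has none. ∎

## C Proofs of Theorem 5.1 and Corollary 5.2

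We use two facts from real algebraic geometry (Bochnak et al., 1998). The first-order theory of the reals has effective quantifier elimination. Every semialgebraic set is a finite disjoint union of cells, each homeomorphic to an open cube or a point.

### C.1 Theorem 5.1

The implication (1)⇒(2) is immediate. Theorem 4.1 with the identity alignment gives (2)⇒(3).

**Decidability.** By (F4), the kernels of each type form a semialgebraic set. Fix $J$ and $E$. By induction on decreasing rank, every test in the pruning of $(J,t,E)$ is a first-order condition on $t$. The map $t\mapsto Z^*(J,t,E)$ therefore has semialgebraic level sets, whose descriptions can be computed. At $\kappa_0$, this decides (3).

**Proof of (3)⇒(1).** Write $\theta_J=(\theta_j)_{j\in J}$. For each $J$, partition $\{\theta_J:\theta\in\Theta\}$ into finitely many cells on which the following are constant for every $E$:

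- the set of types occurring in $\Theta_{(J,t,E)}$;
- the set $Z^*(J,t,E)$, when $(J,t,E)$ is consistent.

Write each cell as an increasing union of compact sets, indexed by $k$. Let $X_k$ contain the $\theta\in\Theta$ whose nonzero probabilities are at least $2^{-k}$ and for which every $\theta_J$ lies in the $k$-th compact subset of its cell. These sets increase to $\Theta$, and we discard any empty ones.

For fixed $k$ and $J$, the compact subsets of distinct cells are at positive distance. Choose $\rho_k>0$ with $2\rho_k$ smaller than all these distances.

Let $\kappa=(J,t,E)$ be consistent for $X_k$ at accuracy $\rho_k$. The projections $\theta_J$ of all $\theta\in(X_k)_\kappa$ lie in one cell. We may therefore define
$$Z(\kappa)=Z^*(J,\theta_J,E)\quad\text{for any }\theta\in(X_k)_\kappa.$$

We check that $Z$ is a shield. For the first three conditions, choose the representative $\theta$ as follows and apply the same condition to $Z^*$.

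- For (S1), use the kernel being tested.
- For (S2), use a kernel in which $\tau$ has positive probability. It also represents $\kappa+\tau$.
- For (S3), use a kernel consistent with the refinement. It also represents $\kappa$.

For (S4), the terminal components are unchanged, because $t_j$ and $\theta_j$ have the same support. The policy supplied by $Z^*$ works for every type in $\Theta_{(J,\theta_J,E)}$. By the choice of cells, these include the type of every member of $(X_k)_\kappa$.

Finally, $Z(\kappa_0)=Z^*(\kappa_0)$. Thus $(X_k)$ is a safe exhaustion, and Theorem 3.2 applies. ∎

### C.2 Corollary 5.2

If the stated policies exist, letting $\varepsilon$ decrease slowly with $T$ learns any given finite subclass. Theorem 5.1 then shows that $\Theta$ is learnable.

Conversely, take a safe exhaustion. Run stage $k$ with $\delta=1/k$, and force an arbitrary commitment if none has occurred by time $\lceil kM\rceil$. Let $\ell_k(\theta)\in[0,1]$ be $g_\theta(s_0)$ minus the long-run expected average reward of this policy.

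The commitment time is bounded and the support is fixed, so $\ell_k$ is continuous by (F4). Theorem 3.1 and Markov's inequality give $\ell_k\le2/k$ on $X_k$. Hence $\ell_k\to0$ pointwise.

By dominated convergence and the Riesz representation theorem, $\ell_k\to0$ weakly in $C(\Theta)$. Mazur's lemma gives a finite convex combination of the $\ell_k$ that is at most $\varepsilon$ everywhere. Choose a stage at random with these weights and run it. ∎

## D Proof of Theorem 5.3

**Necessity.** Let $Z(E)$ contain $(s,a)$ if some policy that starts at $s$ with action $a$ has sublinear regret in every member of $\Theta_E$.

By (1), sublinear regret is inherited by the continuation after any history of positive probability. This gives $s_0\in\operatorname{dom}Z(\emptyset)$ and (A2). A pair that is not conserving causes linear regret by (F2), which gives (A1).

For (A3), take $s\in B$ and a policy with sublinear regret from $s$ throughout $\Theta_E$. Consider a history of positive probability in $\theta$ that has used only pairs of $Z(E)$. Its transitions lie in $E$, so it has positive probability in every member of $\Theta_E$. By (1), every pair played next with positive probability is again in $Z(E)$.

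By induction, the policy uses only $Z(E)$ in $\theta$, and so stays in $B$. The MDP restricted to these pairs therefore attains the gain $g_\theta$, which is constant on $B$. Now apply (F3).

**Sufficiency.** Let $E$ be the set of all transitions seen so far. The policy always plays within $Z(E)$, which (A2) makes possible. Its stage $k$ has two parts.

1. Play uniformly random allowed actions for $k$ steps.
2. Check whether the current state lies in a set that is closed and strongly connected under $Z(E)$ in the empirical model, with all its allowed pairs already sampled. If so, follow for $k^2$ steps a policy in $F$ that is optimal from all states of this restricted model. If not, or once $E$ changes, use random allowed actions for the rest of these $k^2$ steps.

Some combination $(s,E)$ of a state and a seen set begins infinitely many stages. By the conditional Borel–Cantelli Lemma, almost surely every finite allowed path of positive probability from it is followed infinitely often.

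Since the run keeps returning to $(s,E)$, none of these paths enlarges $E$, and each can be continued back to $s$. The states they reach form a set $B$ as in (A3). The run stays in $B$ and samples all its allowed pairs infinitely often.

The empirical model on $B$ thus converges to $\theta$ and eventually has the correct support. By (F4) and the finiteness of $F$, all sufficiently late stages select a policy that is exactly optimal for the true restricted MDP. By (A3), its gain is the constant value $\gamma$ of $g_\theta$ on $B$.

By the equation for $h$ in (F4), the reward in the second part of such a stage is $\gamma$ times its length, plus a bounded term and a sum of bounded martingale differences. The first parts occupy a vanishing fraction of time, and the number of stages up to time $T$ is $o(T)$. The martingale strong law shows that the average reward converges almost surely to $\lim_t g_\theta(s_t)$.

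By (A1), $g_\theta(s_t)$ is a bounded martingale, so this limit has expectation $g_\theta(s_0)$. Bounded convergence and (F2) give sublinear regret. ∎

## E Proof of Theorem 5.4

We reduce from the halting problem for deterministic two-counter machines (Minsky, 1967). The encoding by piecewise affine maps is standard; see Koiran et al. (1994).

**Encoding.** Number the instructions $1,\dots,Q$. Encode instruction $q$ with counter values $c_1,c_2$ by $(q/Q,2^{-c_1},2^{-c_2})\in[0,1]^3$. An increment halves a coordinate. A test takes its zero branch when the coordinate equals 1. It takes its decrement branch, which doubles the coordinate, when the coordinate is at most $1/2$.

The resulting step relation $\Gamma$ is a finite union of compact rational polytopes. So is the set $\mathrm{Halt}$ of points whose instruction is halting. The $\Gamma$-paths from the initial point $x^0$ are exactly the prefixes of the computation.

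**The class.** The first step leads to room 1 or room 2, each with probability $1/2$, and the agent cannot change rooms. Room $i$ has three coins, with biases $x_i\in[0,1]^3$, and two doors called *yes* and *no*.

The correct door reaches the target surely. The wrong door reaches it with the probability in the table, and otherwise leads to a trap. The class is the union of four families.

| Family | Biases | Correct door in rooms 1, 2 | Success of wrong door |
|---|---|---|---|
| Start | $x_1=x_2=x^0$ | yes, yes | $0$ |
| Halt | $x_1=x_2\in\mathrm{Halt}$ | no, no | $0$ |
| Copy | $x_1=x_2$ | yes, no | $1/2$ |
| Step | $(x_1,x_2)\in\Gamma$ | no, yes | $1/2$ |

**If the machine halts.** Suppose that policies achieving the threshold exist. Let $y_i^T(x)$ be the probability that $\pi_T$ opens *yes* within the horizon, given that it is in room $i$ and that the biases there are $x$. Pass to a subsequence along which these numbers converge, to $y_i(x)$, at the finitely many points of the computation.

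Opening no door is no better than opening *no*. The threshold $1/4$ therefore gives the following inequalities, one for each family:
$$y_1(x^0)+y_2(x^0)\ge\tfrac32,\qquad y_1(x)+y_2(x)\le\tfrac12\ \text{ at the halting point},$$
$$y_1(x)\ge y_2(x),\qquad y_2(x')\ge y_1(x)\ \text{ for each step }(x,x').$$
The first and third give $y_1(x^0)\ge3/4$. The third and fourth carry this bound along the computation. At the halting point, it contradicts the second.

**If the machine does not halt.** Fix $k$. Consider paths in $[0,1]^3$ made of $\Gamma$-steps, each costing $1/k$, and arbitrary jumps, each costing $\Lambda$ times its length. Let $\varphi(x)$ be the minimum of 1 and the infimum cost of reaching $\mathrm{Halt}$ from $x$.

The function $\varphi$ is $\Lambda$-Lipschitz and vanishes on $\mathrm{Halt}$. It satisfies $\varphi(x)\le\varphi(x')+1/k$ for $(x,x')\in\Gamma$.

For large $\Lambda$ we also have $\varphi(x^0)=1$. Otherwise there would be paths from $x^0$ to $\mathrm{Halt}$ with fewer than $k$ steps of $\Gamma$ and total jump length tending to zero. By compactness, they would have a limit that is a halting computation.

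Fix such a $\Lambda$. In either room, toss each coin a fixed number of times, form the estimate $\hat x$, and open *yes* with probability $\varphi(\hat x)$ and *no* otherwise. With enough tosses, $|\mathbb E\varphi(\hat x)-\varphi(x)|\le1/k$ uniformly in $x$.

In all four families the regret is then at most $(1/4+1/k)T+C_k$, with $C_k$ independent of the kernel and of $T$. Letting $k$ grow slowly with $T$ achieves the threshold $1/4$. ∎
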